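\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Short Convergence Proof for\\ Non-Sparse Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to train an $\ell_p$-norm multiple kernel learning (MKL) model
is to alternate between a support vector machine and a closed-form update of
the kernel weights. Kloft, Brefeld, Sonnenburg, and Zien showed that, for
$p>1$, the hinge loss, and positive definite kernel matrices, all limit points
of this scheme are global optima. Their proof relies on the general theory of
block coordinate descent. We give a self-contained proof that needs only
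H\"older's inequality, a short induction, and the expansion of a square. It
uses no derivatives, duality, or compactness. The same argument covers every
convex loss and bounds the error after $k$ iterations by $O(1/k)$. We also
reprove their equivalence of Tikhonov- and Ivanov-regularized MKL, for
arbitrary norms, with an algebraic identity in place of strong duality.
\end{abstract}

\section{Introduction}

A kernel method is only as good as its kernel. Multiple kernel learning (MKL),
which goes back to \citet{Lan04}, therefore fits a mixture $\sum_m\theta_mK_m$
of given kernels together with the predictor. Early formulations controlled the
weights $\theta$ by the $\ell_1$-norm, either as a penalty \citep{VarRay07} or
as a constraint \citep{ZieOng07}. \citet{Klo10} showed that penalty and
constraint give the same models, whatever the norm. For $\ell_p$-norms they
proposed to alternate between training a support vector machine (SVM) and
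updating $\theta$ in closed form, a scheme found independently by \citet{Xu10}.

The central guarantee of \citet{Klo10} is that this scheme finds a global
optimum. To prove it, they derive the optimality of the update from their
equivalence theorem, introduce slack variables, pass to finite dimensions and
to logarithmic weights, and invoke the convergence theorem for the nonlinear
Gauss--Seidel method \citep[Prop.~2.7.1]{Ber99}. \citet{Lei15} treat a
localized extension, again as an instance of block coordinate descent.

Other general tools are available. \citet{GriSci00} and \citet{Tse01} relax the
requirement that the block minimizers be unique. \citet{Mai13}, \citet{Bec15},
\citet{Hon17}, and \citet{Bot19} prove $O(1/k)$ rates for convex problems from
a Lipschitz gradient and a bounded level set. The MKL objective, however, is
singular where a weight vanishes, so these rates apply only once the weights
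are kept away from zero. A common remedy is to perturb the objective
\citep[e.g.,][]{Arg08,Bec15}, but this changes the algorithm.

In this article we show that the unperturbed algorithm can be analyzed
directly, with none of this theory.

\subsection{Outline of the Contributions}

We take the convergence theorem of \citet[Section~4.3]{Klo10} as their main
theorem. It is contained in Theorem~\ref{thm:main} below, whose proof has three
parts. H\"older's inequality bounds the inner product of the current iterate
with an arbitrary competitor. An induction shows that the weights never fall
below a fixed $\delta>0$. Finally, we compare the next iterate with a point
between the current one and the competitor, and expand a square.

The comparison along a segment is due to \citet{Nes13}. \citet[Lemma~2.1 and
Prop.~2.2]{Mai13} applied it to majorization methods, and his is the closest
earlier argument we know. The step size $2/(k+2)$ comes from the Frank--Wolfe
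method \citep[see][]{Jag13}. Our inner product bound is a form of the
Fenchel--Young inequality for block norms, and its diagonal case is the
variational formula of \citet[Lemma~26]{MicPon05}. The simplification is that
this one bound, which costs no more than the optimality of the update, also
does the work of the gradients, the descent lemma, and the joint convexity in
the general theory. It leaves an error term that depends on the competitor
alone, so no bounded level set is needed either. We are not aware of the
uniform lower bound on the weights in earlier work.

\citet{Klo10} prove two further theorems. Their equivalence theorem receives a
proof without Lagrange multipliers in Theorem~\ref{thm:equiv}; our convergence
proof does not depend on it. Their appendix converts Rademacher bounds from
$\ell_1$ to $\ell_p$ by the single inequality
$\norm{\theta}_1\le M^{1-1/p}\norm{\theta}_p$, and we claim no simplification
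of that argument.

Section~\ref{sec:reg} sets up the problem and proves the equivalence.
Section~\ref{sec:opt} describes the algorithm and proves its convergence.
Section~\ref{sec:concl} sums up.

\section{Multiple Kernel Learning---Two Forms of Regularization}\label{sec:reg}

In this section we fix notation and relate the penalized problem to the
constrained one.

\subsection{Preliminaries}

We are given examples $(x_i,y_i)$, $i=1,\dots,n$, and feature maps $\psi_m$
into real Hilbert spaces $\mathcal H_m$, $m=1,\dots,M$, with kernel matrices
$K_m=(\ip{\psi_m(x_i)}{\psi_m(x_j)})_{i,j}$. The loss $V(\cdot,y)$ is
real-valued and convex. A predictor is a pair $z=(w,b)$ with
$w=(w_1,\dots,w_M)$, $w_m\in\mathcal H_m$, and $b\in\R$. For weights
$\theta\ge0$ we write
\[
  \ell(z)=\sum_{i=1}^n V\Bigl(\sum_{m=1}^M\ip{w_m}{\psi_m(x_i)}+b,\ y_i\Bigr),
  \qquad
  \norm{w}_\theta^2=\sum_{m=1}^M\frac{\norm{w_m}^2}{\theta_m},
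\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. The function $\ell$ is convex and
continuous. If $\theta>0$, meaning that all entries are positive, then
$\norm{\cdot}_\theta$ comes from the inner product
$\ip{u}{w}_\theta=\sum_m\ip{u_m}{w_m}/\theta_m$. We also put
$\norm{w}^2=\sum_m\norm{w_m}^2$.

Given a norm on $\R^M$ and $C>0$, the problem of interest is the following.

\medskip\noindent\textbf{Primal MKL Problem}
\begin{equation}
  \min_{z,\ \theta\ge0}\quad P(z,\theta):=C\ell(z)+\tfrac12\norm{w}_\theta^2
  \qquad\text{s.t.}\quad\norm{\theta}\le1.
  \tag{P}\label{P}
\end{equation}

\subsection{Equivalence of Tikhonov and Ivanov Regularization}

Problem \eqref{P} is of Ivanov type. Its Tikhonov counterpart, with parameters
$\tilde C,\mu>0$, is
\begin{equation}
  \min_{z,\ \theta\ge0}\quad
  T(z,\theta):=\tilde C\ell(z)+\tfrac12\norm{w}_\theta^2+\mu\norm{\theta}^2.
  \tag{T}\label{T}
\end{equation}
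All three terms are convex in $(z,\theta)$, the middle one being a sum of
quadratic-over-linear functions. The proof of \citet{Klo10} takes the existence
of minimizers as given. Appendix~\ref{app} shows that a solution of \eqref{T}
does exist under the hypothesis below.

\begin{theorem}[\citealp{Klo10}]\label{thm:equiv}
Fix any norm on $\R^M$ and any convex loss. Assume that, for some value of $C$,
\eqref{P} has a solution with $w\neq0$. Then for all $\tilde C,\mu>0$ there are
$C,\kappa>0$ such that $(z,\theta)$ solves \eqref{T} if and only if
$(z,\kappa\theta)$ solves \eqref{P}.
\end{theorem}

\begin{proof}
All solutions of \eqref{T} have the same value $r=\norm{\theta}$. Otherwise the
midpoint of two of them would be strictly better, since
$(\frac{r+r'}2)^2<\frac{r^2+r'^2}2$ for $r\ne r'$.

If $r=0$, a solution has the form $(z_0,0)$ with $z_0=(0,b)$. The assumed
solution $(z',\theta')$ of \eqref{P} has $w'\ne0$ and is at least as good as
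$(z_0,0)$ in \eqref{P}, so $\ell(z')<\ell(z_0)$. But then
\[
  T\bigl((1-t)z_0+tz',\ t^{2/3}\theta'\bigr)
  \le T(z_0,0)-t\tilde C\bigl(\ell(z_0)-\ell(z')\bigr)+O(t^{4/3})<T(z_0,0)
\]
for small $t>0$. Hence $r>0$.

Put $C=r\tilde C$ and $\kappa=1/r$. The feasible points of \eqref{P} are the
pairs $(z,\kappa\theta)$ with $\theta\ge0$ and $\norm{\theta}\le r$, and
\[
  \kappa P(z,\kappa\theta)+\mu r^2-\min T
  =\bigl[T(z,\theta)-\min T\bigr]+\mu\bigl[r^2-\norm{\theta}^2\bigr].
\]
Both brackets are non-negative, and they vanish together exactly at the
solutions of \eqref{T}.
\end{proof}

The rescaling is that of \citet{Klo10}, and the step from a penalty to a
constraint is classical \citep{Eve63}. Because $r$ is common to all solutions,
the same identity gives the converse, where the original proof appeals to
strong duality. Appendix~\ref{app} adds that every $C$ for which \eqref{P} has
a solution with $w\neq0$ arises in this way.

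\section{Optimization by Alternating Updates}\label{sec:opt}

From now on the norm in \eqref{P} is the $\ell_p$-norm with $1<p<\infty$. We
call $\theta$ \emph{feasible} if $\theta\ge0$ and $\norm{\theta}_p\le1$.

\subsection{The Wrapper and the Interleaved Algorithm}

The wrapper algorithm of \citet{Klo10} starts from a feasible $\theta^0>0$
(positivity is necessary; see Section~\ref{sec:limits}) and repeats two steps
for $k=0,1,2,\dots$

\paragraph{SVM step.}
Compute a minimizer $z^k=(w^k,b^k)$ of $P(\cdot,\theta^k)$. It is given by a
coefficient vector $\alpha^k\in\R^n$:\footnote{This is the representer theorem.
Projecting $w$, orthogonally for $\ip{\cdot}{\cdot}_{\theta^k}$, onto the span
of the $n$ vectors $(\theta^k_m\psi_m(x_i))_{m=1}^M$ preserves all predictions
and shortens any $w$ outside that span.}
\begin{equation}\label{eq:svm}
  w_m^k=\theta_m^k\sum_{i=1}^n\alpha_i^k\psi_m(x_i),
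  \qquad\text{so that}\qquad
  \norm{w_m^k}^2=(\theta_m^k)^2\,(\alpha^k)^\top K_m\alpha^k.
\end{equation}

\paragraph{Weight step.}
Take $\theta_m^{k+1}$ proportional to $\norm{w_m^k}^{2/(p+1)}$ and normalize.
That is, for some $c>0$,
\begin{equation}\label{eq:update}
  \norm{\theta^{k+1}}_p=1,\qquad
  \norm{w_m^k}^2=c\,(\theta_m^{k+1})^{p+1}\quad\text{for all }m.
\end{equation}

If $w^k=0$, the weight step is undefined and the run ends at a global
optimum.\footnote{Comparing $z^k$ with $(1-t)z^k+tz$ in the SVM step gives
$\ell(z^k)\le\ell(z)+O(t)$ for every $z$. So $z^k$ minimizes both terms of
$P$.} We therefore consider infinite runs, in which $w^k\neq0$ for all $k$.

The interleaved algorithm of \citet{Klo10} starts from uniform weights and uses
the same formulas \eqref{eq:svm} and \eqref{eq:update}, but may update $\theta$
before the SVM is fully solved. Their theorem covers it when each SVM is solved
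exactly, and in that case its iterates are those of the wrapper.

\subsection{Proof of Convergence for $p>1$}

We begin with the one inequality that we need about the weight step.

\begin{proposition}\label{prop:key}
Let $\theta>0$ with $\norm{\theta}_p=1$, and let
$\norm{u_m}^2=c\,\theta_m^{p+1}$ for all $m$. Then $\norm{u}_\theta^2=c$, and
for every $w$ and every feasible $\eta$,
\begin{equation}\label{eq:key}
  2\ip{u}{w}_\theta\le c+\norm{w}_\eta^2 .
\end{equation}
In particular, the choice $w=u$ gives $c\le\norm{u}_\eta^2$.
\end{proposition}

\begin{proof}
We have $\norm{u}_\theta^2=c\sum_m\theta_m^p=c$. For each $m$,
\[
  \frac{2\ip{u_m}{w_m}}{\theta_m}
  \le\frac{\eta_m\norm{u_m}^2}{\theta_m^2}+\frac{\norm{w_m}^2}{\eta_m}
  =c\,\eta_m\theta_m^{p-1}+\frac{\norm{w_m}^2}{\eta_m},
\]
which by our convention also holds if $\eta_m=0$. Sum over $m$ and use
H\"older's inequality,
$\sum_m\eta_m\theta_m^{p-1}\le\norm{\eta}_p\norm{\theta}_p^{p-1}\le1$.
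\end{proof}

If $K_1,\dots,K_M$ are positive definite then, because $p>1$, every
sufficiently small $\delta>0$ satisfies
\begin{equation}\label{eq:delta}
  \theta_m^0\ge\delta
  \quad\text{and}\quad
  K_m\succeq\delta^{p-1}(K_1+\dots+K_M)
  \qquad\text{for all }m.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p>1$, let $V$ be the hinge loss or any other convex loss, and let
$K_1,\dots,K_M$ be positive definite. Then every limit point of the iterates
$(z^k,\theta^k)$ of the wrapper algorithm, or of the interleaved algorithm with
exact SVM steps, is a global minimizer of \eqref{P}. Moreover, with $\delta$ as
in \eqref{eq:delta}, every $z=(w,b)$ and every feasible $\eta$ satisfy
\begin{equation}\label{eq:rate}
  P(z^k,\theta^k)\le P(z,\eta)+\frac{2\norm{w}^2}{\delta\,(k+1)}
  \qquad\text{for all }k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
We first show by induction that all weights stay at least $\delta$. Suppose
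this holds for $\theta^k$, and put $a_m=(\alpha^k)^\top K_m\alpha^k$. Since
$\alpha^k\neq0$, all $a_m$ are positive, and hence $\theta^{k+1}>0$. By
\eqref{eq:update}, Proposition~\ref{prop:key} applies to $u=w^k$ and
$\theta=\theta^{k+1}$. Together with \eqref{eq:svm} and \eqref{eq:delta} it
gives
\[
  c\le\norm{u}_{\theta^k}^2=\sum_l\theta_l^ka_l\le\sum_la_l\le\delta^{1-p}a_m,
  \qquad\text{so}\qquad
  (\theta_m^{k+1})^{p+1}=\frac{(\theta_m^k)^2a_m}{c}\ge\delta^{p+1}.
\]

Now fix $(z,\eta)$, where we may assume $P(z,\eta)<\infty$. Put
$e_k=P(z^k,\theta^k)-P(z,\eta)$ and $D=\norm{w}^2/\delta$. With $u,\theta,c$ as
above and $t\in[0,1]$, Proposition~\ref{prop:key} yields
\begin{align*}
  \norm{(1-t)u+tw}_\theta^2
  &=(1-t)^2c+2t(1-t)\ip{u}{w}_\theta+t^2\norm{w}_\theta^2\\
  &\le(1-t)\,c+t(1-t)\norm{w}_\eta^2+t^2D\\
  &\le(1-t)\norm{u}_{\theta^k}^2+t\norm{w}_\eta^2+t^2D.
\end{align*}
The SVM step ensures $P(z^{k+1},\theta)\le P((1-t)z^k+tz,\theta)$. As $\ell$ is
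convex, it follows that
\[
  e_{k+1}\le(1-t)\,e_k+\tfrac12t^2D.
\]
The choice $t=2/(k+2)$ gives $(k+1)(k+2)\,e_{k+1}\le k(k+1)\,e_k+2D$. Summing,
we get $k(k+1)\,e_k\le2kD$, which is \eqref{eq:rate}.

Any limit point is feasible and has all weights at least $\delta$, so $P$ is
continuous there. By \eqref{eq:rate} its value is at most $P(z,\eta)$ for every
feasible $(z,\eta)$.
\end{proof}

\subsection{Limitations and Extensions}\label{sec:limits}

\paragraph{The starting point.}
The condition $\theta^0>0$ is implicit in \citet{Klo10}, whose proof takes
logarithms of the weights. It cannot be dropped, because a zero weight stays
zero. For example, take the hinge loss, $n=M=2$, $y=(1,-1)$, $K_1=K_2=I$, and
$C=1$. The run from $\theta^0=(1,0)$ stays at the value $1$, whereas uniform
weights achieve $2^{1/p-1}<1$.

\paragraph{Two points in the original proof.}
The Gauss--Seidel theorem used there requires unique block minimizers, but the
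offset $b$ of an SVM need not be unique. Also, a limit point with a zero weight
would not be a limit point in logarithmic coordinates. The proof above settles
both points: it accepts any minimizer, and it excludes zero weights in the
limit.

\paragraph{The rate.}
If $V\ge0$, then $\norm{w}^2\le\norm{w}_\eta^2\le2P(z,\eta)$, and
\eqref{eq:rate} becomes a bound on the relative error,
\[
  P(z^k,\theta^k)\le\Bigl(1+\frac4{\delta\,(k+1)}\Bigr)P^*,
\]
where $P^*$ is the optimal value of \eqref{P}. The factor depends on neither
$C$, the labels, nor the loss. However, $\delta$ can be very small when $p$ is
close to one or the kernels are ill-conditioned, and we do not claim that the
rate is sharp. Like the original theorem, ours does not cover $p=1$ or inexact
SVM steps.

\section{Conclusion}\label{sec:concl}

We proved the convergence of $\ell_p$-norm MKL directly from its two update
formulas. Positive definiteness and $p>1$ serve only to keep the weights away
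from zero. The rest is one application of H\"older's inequality and the
expansion of a square, and it yields an $O(1/k)$ bound for every convex loss.
The equivalence of the two forms of regularization is a separate fact, which
comes down to all penalized solutions having weights of the same norm.

\appendix

\section{Supplements on Tikhonov and Ivanov Regularization}\label{app}

In this appendix the norm on $\R^M$ is again arbitrary. Neither statement is
used in Section~\ref{sec:opt}. We first settle the existence of minimizers.

\begin{proposition}
If \eqref{P} has a solution for some $C$, then \eqref{T} has a solution for all
$\tilde C,\mu>0$.
\end{proposition}

\begin{proof}
By projection we may confine each $w_m$ to the finite-dimensional span of the
$\psi_m(x_i)$. Let $(w',b',\theta')$ solve \eqref{P}, so that $b'$ minimizes
$\ell(w',\cdot)$, and put $d(w)=\max_i|\sum_m\ip{w_m-w_m'}{\psi_m(x_i)}|$. If
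$b\ge b'+d(w)$, every prediction of $(w,b)$ is at least that of $(w',b')$.
Convexity of $V$ then gives, for $h\ge0$,
\[
  \ell(w,b+h)-\ell(w,b)\ge\ell(w',b'+h)-\ell(w',b')\ge0.
\]
By this and the symmetric argument, it suffices to minimize $T$ on the closed
set $|b-b'|\le d(w)$. There $\ell\ge-A(1+\norm{w})$ for a constant $A$, because
$\ell$ has an affine minorant. Since
$\norm{w}_\theta^2\ge\norm{w}^2/\norm{\theta}_\infty$, the
arithmetic--geometric mean inequality and the equivalence of norms on $\R^M$
give
\[
  \tfrac12\norm{w}_\theta^2+\mu\norm{\theta}^2
  \ge a\bigl(\norm{w}^{4/3}+\norm{\theta}^2\bigr)
\]
for some $a>0$. So the lower semicontinuous function $T$ has bounded sublevel
sets on that set and attains its minimum.
\end{proof}

Second, the correspondence of parameters in Theorem~\ref{thm:equiv} can be
reversed.

\begin{proposition}
Let $(z',\theta')$ solve \eqref{P} for a given $C$, with $w'\ne0$. Then
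\eqref{T} with $\tilde C=C$ and $\mu=\frac14\norm{w'}_{\theta'}^2$ has the same
solutions as \eqref{P}.
\end{proposition}

\begin{proof}
We have $\norm{\theta'}=1$, as otherwise scaling up $\theta'$ would lower $P$.
Take any $(z,\theta)$ with $T(z,\theta)<\infty$. For $0<t<1$ put
$(z_t,\theta_t)=(1-t)(z',\theta')+t(z,\theta)$ and $s_t=1-t+t\norm{\theta}$.
Then $(z_t,\theta_t/s_t)$ is feasible for \eqref{P}, so by convexity
\[
  P(z',\theta')\le C\bigl((1-t)\ell(z')+t\ell(z)\bigr)
  +\tfrac12s_t\bigl((1-t)\norm{w'}_{\theta'}^2+t\norm{w}_\theta^2\bigr).
\]
The right side is a polynomial in $t$ with constant term $P(z',\theta')$, so
its linear coefficient is non-negative. This means
\[
  P(z',\theta')\le P(z,\theta)+2\mu(\norm{\theta}-1)
  \le P(z,\theta)+\mu(\norm{\theta}^2-1),
\]
that is, $T(z',\theta')\le T(z,\theta)$. The proof of Theorem~\ref{thm:equiv}
now applies with $r=1$.
\end{proof}

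\end{document}
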